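\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\id}[1]{1_{\{#1\}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Concurrency Control and Thrashing\\ for Processor Sharing Servers near Peak Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a processor sharing server whose total speed is $r\,h(n/r)$ when $n$ jobs share it. The curve $h$ has a unique, quadratic peak at $1$, and the speed per job is bounded and nonincreasing. Arrivals are renewal, job sizes are i.i.d.\ with a spread-out law, and interarrival times and sizes have finite fourth moments. A controller may hold jobs in a first-in-first-out buffer.

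We solve the control problem asymptotically in the critical window where the load is $1-\beta r^{-2/3}$ times peak capacity, $\beta>0$. Among all nonanticipating, nonpreemptive policies that do not see the sizes of waiting jobs, the least long-run mean number of jobs is $r+v^*r^{2/3}+o(r^{2/3})$. Here $v^*$ is the value of a one-dimensional diffusion control problem. It is attained by a feedback policy that uses only two moments of the input. The best stable static limit lies above or below the peak by order $r^{2/3}$, according as the squared coefficient of variation of job sizes is above or below $1$. The main tool is a short argument for state space collapse, based on the strict positivity of convolution with the renewal measure minus Lebesgue measure.

Without control, and started empty, the server thrashes at a time which, divided by $r^{1/3}$, converges to the explosion time of a Riccati diffusion. If the load falls linearly through the window, the probability that this diffusion never explodes is given by a Tracy--Widom distribution with an explicit index.
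\end{abstract}

\section{Introduction}

A database server that runs too few transactions at once leaves its hardware idle. One that runs too many loses time to lock conflicts and cache misses. Its throughput is therefore a hump-shaped function of the number of active jobs. Past the top of the hump, each additional job slows the server and invites more congestion, until the server \emph{thrashes}. The usual remedy is a concurrency limit, with the excess jobs held in a buffer. The result is the state-dependent limited processor sharing (Sd-LPS) queue.

The top of the hump is not always the best place for the limit. When job sizes are highly variable, extra concurrency lets short jobs pass long ones, and this may be worth some lost speed. An operator wants to know how far from the peak to go, how to move the limit as the backlog changes, and whether a more elaborate controller could do better.

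Gupta and Zhang \cite{GZ} approached these questions by diffusion analysis. They replace the given server with an engineered sequence of servers whose speeds, at all relevant concurrency levels, are within $O(1/r)$ of the load. For that sequence they prove a limit theorem for static limits, conjecture one for dynamic limits, and compute an optimal control of the limiting diffusion. Their evidence that the resulting policies are nearly optimal is numerical. They also consider simply stretching the given throughput curve, and set this scaling aside because at a fixed load it has a deterministic limit.

We return to the stretched curve. If its peak is at $r$ jobs and the spare capacity is a fraction of order $r^{-2/3}$, the limit is random again. It depends on the curve only through the curvature at the peak. In this window we prove that diffusion control is asymptotically optimal for the queue itself.

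\subsection*{Contributions}
The results hold under assumptions (H) and (G) of Section~\ref{sec:model}: a unique quadratic peak, a bounded nonincreasing speed per job, renewal arrivals, spread-out job sizes, and finite fourth moments.
\begin{enumerate}
\item We find the optimal long-run mean number of jobs up to $o(r^{2/3})$, and a policy that attains it (Theorem~\ref{thm:opt}). The competing policies admit jobs in order of arrival, do not preempt, and do not see the future or the sizes of waiting jobs. Otherwise they are arbitrary. They may randomize, admit in batches, and use the ages and even the sizes of the jobs in service.
\item We obtain the limiting long-run distribution and mean for static limits and for a class of feedback limits (Theorem~\ref{thm:ss}). This gives a \emph{two-thirds rule} for the best static limit. It also shows that the two-moment formula of \cite{GZ}, evaluated on the actual server, is accurate to $o(r^{2/3})$ in the window (Corollary~\ref{cor:static}).
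\item We prove state space collapse in mean square by a passivity inequality (Lemma~\ref{lem:R} and Proposition~\ref{prop:ssc}). The argument needs no fluid model, and it works directly on arbitrarily long horizons.
\item We find the limit law of the time at which an uncontrolled server, started empty, thrashes (Theorem~\ref{thm:thrash}). A linearly falling load leads to the Tracy--Widom laws, and every positive index occurs.
\end{enumerate}

\subsection*{Related work on control of LPS systems}
For a server of constant speed, approximations are given in \cite{AH,ZZ}, and Zhang, Dai and Zwart \cite{ZDZ} prove the diffusion limit under a static limit. Gupta and Harchol-Balter \cite{GHB} propose static and dynamic heuristics for state-dependent speeds. The closest work is \cite{GZ}. The form of our diffusion control problem, the estimate of the workload from head counts, and the idea of shooting on the average cost all come from that paper. Our asymptotic regime is different, and we do not address its conjecture in its own scaling.

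\subsection*{Related work on heavy traffic and thrashing}
Diffusion limits for state-dependent queues that serve one job at a time appear in \cite{Yamada,KMS}. Selen et al.\ \cite{Selen} study Markovian many-server queues with slowdown, at the square-root scale of Halfin and Whitt \cite{HW}. Nelson \cite{Nelson} describes thrashing through stochastic catastrophe theory. The exponent $2/3$ is the usual one for a Markov chain near a saddle-node bifurcation (see, e.g., \cite{Foxall}). The difficulty here is that the head count is not Markov and the control is arbitrary. The mean explosion time of the Riccati diffusion is due to Frisch and Lloyd \cite{FL}. Its connection with the Tracy--Widom laws is due to Ram\'irez, Rider and Vir\'ag \cite{RRV}.

Several tools are borrowed. Representing the jobs in service as an infinite-server queue follows \cite{Reed,ZDZ}. Correcting the workload by the residual interarrival time is as in the basic adjoint relation approach \cite{BDM}, and occupation measures are standard in heavy-traffic control \cite{Kushner}. The inequality behind Lemma~\ref{lem:R} says that the spectrum of a stationary renewal process is nonnegative \cite{DVJ}. Pairing a positive operator with a monotone nonlinearity is the passivity method of feedback theory \cite{DV}. We have not seen it used for state space collapse.

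\subsection*{Outline}
Section~\ref{sec:model} describes the model and the scaling. Section~\ref{sec:approx} gives the diffusion approximation, Section~\ref{sec:control} the optimal control, and Section~\ref{sec:thrash} the results on thrashing. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Model and Diffusion Scaling}\label{sec:model}

\subsection{Stochastic model and notation}
When $n$ jobs are in service in the $r$th system, each is served at speed $\psi(n/r)$. The total speed is
\[
\mu_r(n)=n\psi(n/r)=r\,h(n/r),\qquad h(x)=x\psi(x).
\]
Up to a change of time unit, this is the stretched curve of \cite[Section 2.2]{GZ}. We assume:
\begin{description}
\item[(H)] $\psi:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. For some $a>0$, $h(x)=1-a(x-1)^2+o((x-1)^2)$ as $x\to1$. For every $\delta>0$, $\sup_{|x-1|\ge\delta}h(x)<1$.
\end{description}
An example is $h(x)=2x/(1+x^2)$, with $a=1/2$.

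The system is empty before time $0$. Job $i$ has size $v_i$ and arrives at time $t_i=(u_1+\dots+u_{i-1})/\lambda$. Let $\Lambda(t)$ count the arrivals in $[0,t]$.
\begin{description}
\item[(G)] $(u_i)$ and $(v_i)$ are independent i.i.d.\ sequences of positive variables with mean $1$ and finite fourth moment. The law $G$ of $v_1$ is spread out, that is, some convolution power of $G$ has a nonzero absolutely continuous part.
\end{description}
Both assumptions hold throughout. Let $c_a^2$ and $c_s^2$ be the variances of $u_1$ and $v_1$, and put
\[
\kappa=\frac{1+c_s^2}{2},\qquad \sigma^2=c_a^2+c_s^2,\qquad D=\frac{\sigma^2}{2}.
\]
Bars denote tails of distributions. The equilibrium law $G_e(dx)=\bar G(x)\,dx$ has mean $\kappa$, which is called $m_e$ in \cite{GZ}.

Let $Z(t)$ and $Q(t)$ be the numbers of jobs in service and in the buffer, and let $X=Z+Q$. Let $W(t)$ be the total remaining work, and $U(t)$ the remaining work of the jobs in service. A job that enters service stays there until it is complete.

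\begin{definition}
Let $\mathcal F_t$ be generated by $\{(u_i,v_i):t_i\le t\}$, and let $\mathcal G_i$ be generated by all the $u_j$ and by $v_1,\dots,v_i$. Both also contain an independent source of randomization. An \emph{admissible policy} is a sequence of admission times $\alpha_1\le\alpha_2\le\dots\le\infty$ such that $\alpha_i\ge t_i$, $\alpha_i$ is an $(\mathcal F_t)$-stopping time, and $\alpha_i$ is $\mathcal G_{i-1}$-measurable.
\end{definition}

\subsection{The asymptotic regime}
A balance of orders suggests the scaling. Operating $y$ jobs away from the peak loses speed of order $y^2/r$. The input fluctuates by order $\sqrt{rt}$ over a time $t$. Setting $y\approx ty^2/r\approx\sqrt{rt}$ gives $y\approx r^{2/3}$ and $t\approx r^{1/3}$. We therefore fix $\beta>0$ and take
\begin{equation}\label{eq:regime}
L=r^{1/3},\qquad \lambda=r-\beta L=r(1-\beta r^{-2/3}).
\end{equation}
Let $\eta(t)=\sum_{i\le\Lambda(t)}u_i-\lambda t^+$ be the normalized residual interarrival time. The scaled processes are
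\[
z=\frac{Z-r}{L^2},\qquad q=\frac{Q}{L^2},\qquad b=\frac{W-U}{L^2},\qquad w=\frac{W-\eta-\kappa r}{L^2}.
\]
We do not rescale time. The small correction $\eta$ gives the exact equation
\begin{equation}\label{eq:w}
w(t)=-\kappa L+m(t)-\frac1L\int_0^t\theta_r(z(u))\,du,\qquad m(t)=\frac1{L^2}\sum_{i\le\Lambda(t)}(v_i-u_i),
\end{equation}
in which $m$ is an $(\mathcal F_t)$-martingale and $\theta_r(z)=\beta-L^2(1-h(1+z/L))$. By (H), $\theta_r$ converges locally uniformly to
\[
\theta(z)=\beta-az^2,
\]
and there are positive constants $c,C$ such that
\begin{equation}\label{eq:theta}
c\,(z^2\wedge L^2)\le\beta-\theta_r(z)\le C\,(z^2\wedge L^2),\qquad z\ge-L.
\end{equation}

\section{Diffusion approximation under static and feedback limits}\label{sec:approx}

\subsection{The approximation and the two-thirds rule}
Let $\cK$ be the set of bounded Lipschitz functions $k:\R\to\R$ that have a limit $k_\infty$ at $+\infty$ with $\theta(k_\infty)>0$. Following \cite{GZ}, we estimate the workload by $p=q+\kappa z$. We let the concurrency limit relax toward the target $k(p)$ with time constant $\sqrt L=r^{1/6}$.

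\begin{definition}
For $k\in\cK$ put
\begin{equation}\label{eq:K}
K(t)=\int_0^\infty k\big(p(t-u\sqrt L)\big)\,e^{-u}\,du .
\end{equation}
The \emph{damped policy} with target $k$ admits the first waiting job whenever $Z(t)+1\le r+L^2K(t)$.
\end{definition}
This policy is admissible and observes only head counts. A constant $k$ gives a static limit. Write $\Delta(w,z)=w+(1-\kappa)z$ and $\hat k(w)=\min\{w/\kappa,k(w)\}$. Define a probability measure $\pi_k$ on $\R$ and a cost $J(k)$ by
\begin{equation}\label{eq:pi}
\pi_k(dw)\propto\exp\Big(-\frac1D\int_0^w\theta(\hat k(u))\,du\Big)dw,\qquad J(k)=\int\Delta(w,\hat k(w))\,\pi_k(dw).
\end{equation}

\begin{theorem}[Long-run distribution and mean]\label{thm:ss}
Assume \eqref{eq:regime}. Under the damped policy with target $k\in\cK$, every Lipschitz $f:\R^2\to\R$ satisfies
\[
\lim_{r\to\infty}\limsup_{T\to\infty}\Big|\frac1T\,\E\int_0^Tf(z(t),q(t))\,dt-\int f\big(\hat k(w),\,w-\kappa\hat k(w)\big)\,\pi_k(dw)\Big|=0.
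\]
In particular, the upper and lower long-run means of $X$ both equal $r+J(k)r^{2/3}+o(r^{2/3})$. The same holds for static limits $r+k_rr^{2/3}$ if $k_r$ tends to a constant $k$ with $\theta(k)>0$.
\end{theorem}

For a static limit $K_r$, let $\varpi$ be the stationary law of $X$ under Poisson arrivals and exponential sizes. Gupta and Zhang approximate the mean number of jobs by
\begin{equation}\label{eq:GZ}
\frac{\sum_n\big[(n\wedge K_r)+\kappa(n-K_r)^+\big]\,\varpi(n)^{\kappa/D}}{\sum_n\varpi(n)^{\kappa/D}} .
\end{equation}

\begin{corollary}[Two-thirds rule]\label{cor:static}
Assume \eqref{eq:regime}, and write $K_r=r+k_rr^{2/3}$.
\begin{enumerate}
\item[(i)] If $k_r\to k$ and $|k|<\sqrt{\beta/a}$, then \eqref{eq:GZ} differs from the long-run mean of $X$ by $o(r^{2/3})$.
\item[(ii)] Let $K_r$ minimize the (upper) long-run mean among static limits with $\mu_r(K_r)>\lambda$. Then $(k_r)$ is bounded, and each of its limit points minimizes $J$ over the constants $|k|<\sqrt{\beta/a}$. Every such minimizer has the same sign as $c_s^2-1$.
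\end{enumerate}
\end{corollary}

\subsection{State space collapse by passivity}
The proof of Theorem~\ref{thm:ss} rests on two lemmas about the signed measure
\[
R=\sum_{n\ge0}G^{*n}-\mathrm{Leb}\qquad\text{on }[0,\infty).
\]

\begin{lemma}[Passivity]\label{lem:R}
We have $\int(1+s)\,|R|(ds)<\infty$, and $R$ has total mass $\kappa$. If $y$ is locally square integrable and vanishes on $(-\infty,0)$, then for every $s_0>0$,
\[
\int_0^{s_0}y\,(R*y)\,ds\ \ge\ \frac12\int_0^{s_0}y^2\,ds .
\]
\end{lemma}

We convolve processes in the \emph{service clock} $S(t)=\int_0^t\psi(Z(u)/r)\,du$, $t\in\R$. For a process $Y$ and a measure $\nu$, put
\[
Y_{[s]}(t)=Y\big(S^{-1}(S(t)-s)\big),\qquad \nu*Y=\int Y_{[s]}\,\nu(ds).
\]
From now on $\psi$ without an argument means $\psi(Z/r)$. The next lemma says that, whatever the policy, the work in service is a fixed linear filter of the concurrency, up to an error of order $\sqrt r$.

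\begin{lemma}[Work in service]\label{lem:work}
There is a constant $C$, depending only on $G$, such that for every admissible policy and every $T$,
\[
\E\int_0^T(U-R*Z)^2\,\psi\,dt\le C\,\E\Lambda(T).
\]
\end{lemma}

Thus $w\approx b+R*z$. Under a concurrency limit, $b$ is positive only when no slot is free. This is a linear complementarity problem, and Lemma~\ref{lem:R} makes its solution stable under perturbation.

\begin{proposition}[State space collapse]\label{prop:ssc}
Assume \eqref{eq:regime}. Under the damped policy with target $k\in\cK$, let $z^*=\min\{w/\kappa,K\}$ and $b^*=w-\kappa z^*$. There is a constant $C$ such that for all large $r$,
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big[(z-z^*)^2+(b-b^*)^2\big]\,dt\le C\,r^{-1/6}.
\]
\end{proposition}

\section{Optimal dynamic concurrency control}\label{sec:control}

\subsection{The diffusion control problem}
Let $v^*=\inf_{k\in\cK}J(k)$. The optimality equation is
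\begin{equation}\label{eq:HJB}
D\,F'(w)+\cH(w,F(w))=v,\qquad \cH(w,\phi)=\min_{z\le w/\kappa}\{\Delta(w,z)-\theta(z)\phi\},\quad\phi>0 .
\end{equation}
It has the same form as the equation in \cite{GZ}, but it is posed on the whole line. The minimum is attained only at $z=\min\{w/\kappa,(\kappa-1)/(2a\phi)\}$.

\begin{proposition}\label{prop:HJB}
For $v=v^*$, equation \eqref{eq:HJB} has a positive $C^1$ solution $F$ that is bounded near $-\infty$ and satisfies $F(w)=w/\beta+O(1)$ as $w\to+\infty$. If $w_-$ is sufficiently negative, then
\begin{equation}\label{eq:kstar}
k^*(w)=\frac{c_s^2-1}{4a\,F(w\vee w_-)}
\end{equation}
belongs to $\cK$, and $J(k^*)=v^*$. If $c_s^2\ne1$, then $J(k)>v^*$ for every constant $k\in\cK$.
\end{proposition}

So for $c_s^2\neq1$ the optimal target stays on one side of the peak, and under a large backlog its distance from the peak is inversely proportional to the backlog.

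\subsection{Asymptotic optimality}
Let $V_r$ be the infimum of $\liminf_{T\to\infty}T^{-1}\E\int_0^TX(t)\,dt$ over all admissible policies.

\begin{theorem}[Optimality among all admissible policies]\label{thm:opt}
Under {\rm(H)}, {\rm(G)} and \eqref{eq:regime},
\[
V_r=r+v^*r^{2/3}+o(r^{2/3}).
\]
The damped policy with target $k^*$ has long-run mean $V_r+o(r^{2/3})$.
\end{theorem}

Both $v^*$ and $k^*$ depend only on $a$, $\beta$, $c_a^2$ and $c_s^2$. At this order, nothing is gained from knowing the rest of the throughput curve, the rest of the size distribution, or the state of the jobs in service. Feedback does matter: by Corollary~\ref{cor:static} and Proposition~\ref{prop:HJB}, the best stable static limit loses order $r^{2/3}$ when $c_s^2\ne1$.

\section{Thrashing without a concurrency limit}\label{sec:thrash}

Now admit every job on arrival, and let the load vary. Given a continuous function $\beta:[0,\infty)\to\R$, put $\lambda_r(t)=(r-L\beta(t/L))^+$. Job $i$ arrives when $\int_0^t\lambda_r$ reaches $u_1+\dots+u_{i-1}$. The system starts empty. The \emph{thrashing time} $\cT_r$ is the first time at which $X\ge2r$.

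Let $\cB$ be a standard Brownian motion, and let $\cT\in(0,\infty]$ be the time at which the solution of
\begin{equation}\label{eq:ric}
\kappa\,dz_\infty=\big(az_\infty^2-\beta(t)\big)\,dt+\sigma\,d\cB,\qquad z_\infty(0+)=-\infty,
\end{equation}
explodes to $+\infty$. This solution is constructed pathwise in Appendix~\ref{app:thrash}.

\begin{theorem}[Time to thrashing]\label{thm:thrash}
Under {\rm(H)} and {\rm(G)}, $\cT_r/r^{1/3}$ converges in distribution to $\cT$ on $[0,\infty]$.
\end{theorem}

\begin{corollary}\label{cor:TW}
\begin{enumerate}
\item[(i)] If $\beta(t)=\beta_0+\gamma t$ with $\beta_0\in\R$ and $\gamma>0$, then
\[
\PP(\cT=\infty)=\PP\Big(\mathrm{TW}_{\mathsf b}\le\frac{\beta_0\,a^{1/3}}{(\kappa\gamma)^{2/3}}\Big),\qquad \mathsf b=\frac{\gamma\,(1+c_s^2)^2}{a\,(c_a^2+c_s^2)},
\]
where $\mathrm{TW}_{\mathsf b}$ has the Tracy--Widom law of index $\mathsf b$, normalized as in \cite{RRV}.
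\item[(ii)] If $\beta$ is a real constant, then
\[
\E\cT=\sqrt\pi\Big(\frac{\kappa^4}{a^2D}\Big)^{1/3}\int_0^\infty u^{-1/2}e^{\hat\beta u-u^3/12}\,du,\qquad \hat\beta=\beta\Big(\frac{\kappa^2}{aD^2}\Big)^{1/3}.
\]
\end{enumerate}
\end{corollary}

With $\beta_0<0$, part (i) describes a server restarted during an overload that is receding. It gives the chance that the server gets through the critical window without thrashing.

\section{Concluding Remarks}\label{sec:conc}
Near a smooth throughput peak, the concurrency control problem has a natural scale, $r^{2/3}$. On that scale a one-dimensional diffusion determines the optimal cost, an asymptotically optimal policy, and the risk of running without control.

The results concern this window only. We have not tried to minimize the moment assumptions, and we do not know whether the damping in \eqref{eq:K} can be removed. Policies that preempt, reorder the buffer, or inspect waiting jobs are outside Theorem~\ref{thm:opt}. Lemmas~\ref{lem:R} and \ref{lem:work} do not use the peak or the scaling, and may be useful for other many-server systems.

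\begin{thebibliography}{99}
\bibitem{AH} B.~Avi-Itzhak and S.~Halfin. Expected response times in a non-symmetric time sharing queue with a limited number of service positions. In \emph{Proceedings of ITC 12}, 1988.
\bibitem{BDM} A.~Braverman, J.~G. Dai, and M.~Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. \emph{Stochastic Systems}, 7:143--196, 2017.
\bibitem{DVJ} D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, volume~I. Springer, 2nd edition, 2003.
\bibitem{DV} C.~A. Desoer and M.~Vidyasagar. \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.
\bibitem{Foxall} E.~Foxall. Limit processes and bifurcation theory of quasi-diffusive perturbations. Preprint, 2021.
\bibitem{FL} H.~L. Frisch and S.~P. Lloyd. Electron levels in a one-dimensional random lattice. \emph{Phys. Rev.}, 120:1175--1189, 1960.
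\bibitem{GHB} V.~Gupta and M.~Harchol-Balter. Self-adaptive admission control policies for resource-sharing systems. In \emph{Proceedings of ACM SIGMETRICS}, pages 311--322, 2009.
\bibitem{GZ} V.~Gupta and J.~Zhang. Approximations and optimal control for state-dependent limited processor sharing queues. \emph{Stochastic Systems}, 12:205--225, 2022. Section numbers refer to arXiv:1409.0153.
\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Oper. Res.}, 29:567--588, 1981.
\bibitem{KMS} M.~Kobayashi, M.~Miyazawa, and Y.~Sakuma. Heavy-traffic limit of stationary distributions of a state-dependent queue. arXiv:2604.08887, 2026.
\bibitem{Kushner} H.~J. Kushner. \emph{Heavy Traffic Analysis of Controlled Queueing and Communication Networks}. Springer, 2001.
\bibitem{Nelson} R.~Nelson. Stochastic catastrophe theory in computer performance modeling. \emph{J. ACM}, 34:661--685, 1987.
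\bibitem{RRV} J.~A. Ram\'irez, B.~Rider, and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.}, 24:919--944, 2011.
\bibitem{Reed} J.~Reed. The $G/GI/N$ queue in the Halfin--Whitt regime. \emph{Ann. Appl. Probab.}, 19:2211--2269, 2009.
\bibitem{Selen} J.~Selen, I.~Adan, V.~Kulkarni, and J.~van Leeuwaarden. The snowball effect of customer slowdown in critical many-server systems. arXiv:1502.02856, 2015.
\bibitem{Sgibnev} M.~S. Sgibnev. Stone's decomposition of the renewal measure via Banach-algebraic techniques. \emph{Proc. Amer. Math. Soc.}, 130:2425--2430, 2002.
\bibitem{Stone} C.~Stone. On absolutely continuous components and renewal theory. \emph{Ann. Math. Statist.}, 37:271--275, 1966.
\bibitem{Yamada} K.~Yamada. Diffusion approximation for open state-dependent queueing networks in the heavy traffic situation. \emph{Ann. Appl. Probab.}, 5:958--982, 1995.
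\bibitem{ZDZ} J.~Zhang, J.~G. Dai, and B.~Zwart. Diffusion limits of limited processor sharing queues. \emph{Ann. Appl. Probab.}, 21:745--799, 2011.
\bibitem{ZZ} J.~Zhang and B.~Zwart. Steady state approximations of limited processor sharing queues in heavy traffic. \emph{Queueing Syst.}, 60:227--246, 2008.
\end{thebibliography}

\appendix

\section{Identities that hold for every policy}\label{app:id}

\subsection{The renewal measure and the work in service}
We use the following form of Stone's decomposition \cite{Stone,Sgibnev}. If $\nu$ is a spread-out law on $(0,\infty)$ with mean $m_\nu$ and finite third moment, then
\begin{equation}\label{eq:stone}
\int_{[0,\infty)}(1+s)\,\Big|\sum_{n\ge0}\nu^{*n}-\frac{\mathrm{Leb}}{m_\nu}\Big|(ds)<\infty .
\end{equation}
Under (G) this applies to both $G$ and $G_e$.

\begin{proof}[Proof of Lemma~\ref{lem:R}]
The first claim is \eqref{eq:stone}. Let $\tilde G$ be the Laplace transform of $G$. The transform of $R$ is $(1-\tilde G(x))^{-1}-x^{-1}$ for $\operatorname{Re}x>0$. Since $\tilde G(x)=1-x+\kappa x^2+o(x^2)$, the total mass is $\kappa$. As $G$ is nonlattice, the formula extends by continuity to $x=i\omega$ with $\omega\ne0$. There $x^{-1}$ is purely imaginary, and
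\[
\operatorname{Re}\frac1{1-\tilde G}=\frac12+\frac{1-|\tilde G|^2}{2\,|1-\tilde G|^2}\ge\frac12 .
\]
Apply Plancherel's identity to $y1_{[0,s_0]}$. Because $R$ is supported on $[0,\infty)$, this truncation does not change $R*y$ on $[0,s_0]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
Let $\tau_i=S(\alpha_i)$, with $\tau_i=\infty$ if $\alpha_i=\infty$. Only jobs $1,\dots,i-1$ are served before $\alpha_i$, so $\tau_i$ is $\mathcal G_{i-1}$-measurable. In the service clock, job $i$ is in service during $[\tau_i,\tau_i+v_i)$. Hence at any service time $s\le S(T)$,
\[
U-R*Z=\sum_{i\le\Lambda(T)}e_i(s-\tau_i),\qquad e_i(x)=(v_i-x)^+\id{x\ge0}-(R*1_{[0,v_i)})(x).
\]
On $[0,\infty)$ we have $\sum_nG^{*n}*\bar G=1$ and $\mathrm{Leb}*\bar G=G_e$. So $(R*\bar G)(x)=\bar G_e(x)=\E(v_1-x)^+$, and $\E e_i(x)=0$ for every $x$. The variable $\Lambda(T)$ is $\mathcal G_0$-measurable. The summands are therefore $(\mathcal G_i)$-martingale differences with values in $L^2(\R)$. Since $ds=\psi\,dt$, the quantity to be bounded is at most
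\[
\E\Lambda(T)\cdot\E\|e_1\|_{L^2(\R)}^2\le\E\Lambda(T)\cdot\big(\tfrac23\E v_1^3+2\,|R|([0,\infty))^2\big).\qedhere
\]
\end{proof}

\subsection{Conventions and bounds on the input}
In Appendices \ref{app:id}--\ref{app:control}, $r$ is large, and $c,C$ are positive constants that do not depend on $r$ or on the horizon $T$. Put
\[
\av{Y}=\frac1T\,\E\int_0^TY(t)\,dt,\qquad \|Y\|_j=\av{\psi|Y|^j}^{1/j}.
\]
The bracket is an expectation. Tightness, uniform integrability and convergence in probability refer to it.

The horizon $T=T_r$ is chosen after $r$ and can be as large as we wish. To prove a statement about $\limsup_T$ or $\liminf_T$, we take horizons that nearly attain it. Terms that vanish as $T\to\infty$ for fixed $r$ can then be made smaller than $r^{-10}$, and we omit them. The main example comes from negative times, where $z=-L$, $w=p=-\kappa L$ and $m=0$. If $Y$ is constant at negative times, then $\|Y_{[s]}\|_j^j\le\|Y\|_j^j+s|Y(0-)|^j/T$. Omitting the last term, we write
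\begin{equation}\label{eq:young}
\|\nu*Y\|_j\le|\nu|([0,\infty))\,\|Y\|_j\qquad\text{whenever }\int(1+s)\,|\nu|(ds)<\infty.
\end{equation}
Shifts in real time are treated in the same way.

Let $N(t)=\Lambda(t)-\lambda t^+$. Uniformly in $t$ and $\delta\ge0$, we have $\E\eta(t)^2\le C$ and
\begin{equation}\label{eq:input}
\begin{gathered}
\E\Big[\sup_{0\le u\le\delta}|m(t+u)-m(t)|^2\,\Big|\,\mathcal F_t\Big]\le\frac{C(1+\delta)}{L},\\
\E\sup_{0\le u\le\delta}|N(t+u)-N(t)|^4\le Cr^2(1+\delta)^2 .
\end{gathered}
\end{equation}
These are standard renewal estimates. The bound on $\eta$ uses $\E u_1^3<\infty$, and the bound on $m$ is Doob's inequality. For $N$, the part of the window before the first arrival contributes at most $\E(\eta(t)\wedge\lambda\delta)^4\le C(\lambda\delta)^2$. On the rest, apply Burkholder's inequality to $\sum(1-u_i)$ and bound $\max u_i^4$ by $\sum u_i^4$.

Lemma~\ref{lem:work} now gives
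\begin{equation}\label{eq:key}
w=b+R*z+n,\qquad \|n\|_2\le CL^{-1/2},
\end{equation}
where $n=(U-R*Z-\eta)/L^2$. Also $L^2(b-q)=\sum_{i\le\Lambda(t)}(v_i-1)\id{\alpha_i>t}$ is a sum of $(\mathcal G_i)$-martingale differences, so
\begin{equation}\label{eq:bq}
\av{b}=\av{q},\qquad \av{(b-q)^2}=c_s^2\av{q}/L^2 .
\end{equation}

\subsection{The adjoint relation}
\begin{lemma}\label{lem:bar}
Let $g\in C^2(\R)$ have bounded $g'$ and $g''$, and let $f'=g$. For every admissible policy,
\[
\av{\theta_r(z)g(w)-Dg'(w)}=\frac LT\,\E\big[f(-\kappa L)-f(w(T))\big]+O(L^{-2}).
\]
\end{lemma}
\begin{proof}
Expand $f(w(T))-f(w(0-))$ using \eqref{eq:w}. The pair $(u_i,v_i)$ is independent of the past before $t_i$. So the jump of $f(w)$ at $t_i$ has conditional mean $DL^{-4}g'(w(t_i-))+O(L^{-6})$. Multiplying by $L/T$ gives the claim with $\av{g'(w)}$ replaced by
\[
\frac1{rT}\,\E\sum_{t_i\le T}g'(w(t_i-))=\frac{\lambda}{rT}\,\E\sum_{t_i\le T}(t_{i+1}-t_i)\,g'(w(t_i-)).
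\]
Since $|\theta_r|\le CL^2$, we have $|w(t)-w(t_i-)|\le C(u_i+v_i)/L^2$ on $[t_i,t_{i+1})$. The right side therefore equals $\av{g'(w)}+O(L^{-2})$.
\end{proof}

Call the horizons \emph{stable} if, for each fixed $r$, they are taken from a sequence along which $\E W(T)/T\to0$. For stable horizons and bounded $g$, the boundary term can be omitted. Hence
\begin{equation}\label{eq:bar}
\av{\theta_r(z)g(w)-Dg'(w)}\to0,\qquad g\in C_c^\infty(\R).
\end{equation}
Taking $g=1$ gives $\av{\theta_r(z)}\to0$. With \eqref{eq:theta}, and then \eqref{eq:w} and \eqref{eq:input}, this yields
\begin{gather}
\av{z^2\wedge L^2}+\av{|\theta_r(z)|}\le C,\label{eq:z2}\\
\Big\langle\sup_{0\le u\le\delta}|w(\cdot)-w(\cdot-u)|\Big\rangle\le\frac{C\delta}{L}+C\sqrt{\frac{1+\delta}{L}} .\label{eq:slow}
\end{gather}

\subsection{A renewal equation for the head count}
Regard the processes as functions of the service time $s$. Let $B=\Lambda-Q$ count admissions. Then $Z=B-G*B+\Xi$, where
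\[
\Xi(s)=\sum_{\tau_i\le s}\big(\id{v_i>s-\tau_i}-\bar G(s-\tau_i)\big).
\]
For fixed $s$, this is a sum of $(\mathcal G_i)$-martingale differences. Write $\Lambda=I+N$ with $I(s)=\int_0^{s^+}\lambda/\psi$. Since $I-G*I=G_e*I'$, we obtain
\begin{equation}\label{eq:ren}
z+q=G*q+G_e*(z+d)+\xi,\qquad \xi=\frac{\Xi+N-G*N}{L^2}.
\end{equation}
Here $d=0$ at negative times. At nonnegative times $d=d(z)$, where
\begin{equation}\label{eq:d}
d(z)=\frac{\lambda}{L^2\psi(1+z/L)}-L-z=-\frac{\theta_r(z)}{L\,\psi(1+z/L)} .
\end{equation}
By (H), the function $z+d(z)$ is nondecreasing.

\section{State space collapse and long-run analysis}\label{app:ss}

Fix $k\in\cK$ and use the damped policy. The following facts are immediate from its definition:
\begin{itemize}
\item $|K|\le\|k\|_\infty$ and $|K'|\le CL^{-1/2}$;
\item $z\le K$ just after each admission, and $z>K-L^{-2}$ whenever $Q>0$;
\item $-L\le z\le\|k\|_\infty$, and hence $c\le\psi\le C$.
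\end{itemize}
Choose $\eps,\theta_0>0$ and $M_0$ such that $\theta_r\ge\theta_0$ on $[k_\infty-4\eps,k_\infty+4\eps]$ and $|k-k_\infty|\le\eps$ on $[M_0,\infty)$. All the estimates below hold uniformly for constant targets $k_r\to k\in\cK$.

\begin{lemma}\label{lem:stable}
For fixed large $r$, $\E W(t)=O(\sqrt t)$. The same holds for any static limit $K_r$ with $\mu_r(K_r)>\lambda$.
\end{lemma}
\begin{proof}
Let $v_{\max}$ be the largest size among the arrivals by time $t$. Let $t_0$ be the supremum of the times up to $t$ at which $Q\le r$. Then $W(t_0)\le4rv_{\max}$. On $(t_0,t]$ we have $p\ge L-C\ge M_0$, so $|K-k_\infty|\le2\eps$ from time $t_0+C\sqrt L$ on. After a further time $Cv_{\max}$, all jobs admitted before that moment have left. From then until $t$, we have $|z-k_\infty|\le3\eps$ and $\mu_r(Z)\ge\lambda$. Thus
\[
W(t)\le C_r(1+v_{\max})+2\sup_{0\le u\le t}\Big|\sum_{i\le\Lambda(u)}v_i-\lambda u\Big| ,
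\]
and the right side has mean $O(\sqrt t)$. For a static limit, $Z=K_r$ throughout $(t_0,t]$, and the same bound follows.
\end{proof}

All horizons are therefore stable. Since $|z|\le L$, \eqref{eq:z2}, \eqref{eq:young} and \eqref{eq:key} give
\begin{equation}\label{eq:L2}
\|z\|_2+\|w-b\|_2+\|w^-\|_2\le C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ssc}]
\textbf{Step 1: the overshoot of the limit is small.}
Suppose $z>K$. Then at least $r/2$ jobs are in service, and $z-K$ is at most $CL^{-1/2}$ times the time since the last admission. Each job in service has attained service at least $c$ times that time. So $(z-K)^2$ is at most $C/(Lr)$ times the sum of the squared attained services. Job $i$ contributes at most $v_i^3/3$ to the integral of this sum in the service clock. Hence $\|(z-K)^+\|_2\le CL^{-1/2}$.

\textbf{Step 2: $z^*$ varies slowly.}
Let $Y=\|k\|_\infty-z^*\ge0$. By \eqref{eq:L2}, $\|Y\|_2\le C$. A service lag $s$ corresponds to a real time of at most $Cs$. Because $\theta_r\le\beta$, equation \eqref{eq:w} gives the one-sided bound
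\[
Y-Y_{[s]}\le CsL^{-1/2}+C\sup_{0\le u\le Cs}|m(\cdot)-m(\cdot-u)| .
\]
By \eqref{eq:input}, the right side has $\|\cdot\|_2$-norm at most $C(1+s)L^{-1/2}$. Now use
\[
(Y-Y_{[s]})^2=2Y(Y-Y_{[s]})+(Y_{[s]}^2-Y^2).
\]
The last term has $\psi$-weighted average at most $CsL^2/T$. So $\|z^*-z^*_{[s]}\|_2^2\le C(1+s)L^{-1/2}$. Integrating the square root against $|R|$ gives
\begin{equation}\label{eq:Rz}
\|R*z^*-\kappa z^*\|_2\le CL^{-1/4}.
\end{equation}

\textbf{Step 3: passivity.}
Put $\tilde K=z$ if $Q>0$, and $\tilde K=z\vee K$ if $Q=0$. Let $\tilde z=\min\{w/\kappa,\tilde K\}$ and $\tilde b=w-\kappa\tilde z\ge0$. We have $|\tilde z-z^*|\le(z-K)^++L^{-2}$. By Step 1, \eqref{eq:Rz} also holds for $\tilde z$.

Let $y=z-\tilde z$, which vanishes at negative times. If $b>0$, then $z=\tilde K$ and $y\ge0$. If $\tilde b>0$, then $\tilde z=\tilde K$ and $y\le0$. Thus $y(b-\tilde b)\ge0$. By \eqref{eq:key},
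\[
b-\tilde b=-R*y-(R*\tilde z-\kappa\tilde z+n).
\]
Apply Lemma~\ref{lem:R} on each sample path, with $s_0=S(T)$. This gives
\[
\tfrac12\|y\|_2^2\le\av{\psi\,y\,(R*y)}\le\|y\|_2\,\|R*\tilde z-\kappa\tilde z+n\|_2\le CL^{-1/4}\|y\|_2 .
\]
Hence $\|z-z^*\|_2\le CL^{-1/4}$. The same bound follows for $b-b^*=-R*(z-z^*)-(R*z^*-\kappa z^*)-n$.
\end{proof}

To pass to the limit in the mean, we need uniform integrability of $w^+$. We first rule out deep drops in the concurrency.

\begin{lemma}\label{lem:low}
Let $A=L^{2/5}$ and $Y=(-A-z)^+$. Then $\|Y\|_4\le CL^{1/10}$.
\end{lemma}
\begin{proof}
The squares of the summands of $\Xi(s)$ add up to at most $Z+(B-G*B)=2Z-\Xi$, and $Z\le2r$. So $\E\Xi(s)^2\le4r$, and Burkholder's inequality gives $\E\Xi(s)^4\le Cr^2$. As $S(T)\le CT$, we get $\|\Xi\|_4\le C\sqrt r$. By \eqref{eq:input}, $\|N-G*N\|_4\le C\sqrt r$. Therefore $\|\xi\|_4\le CL^{-1/2}$.

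If $Y>0$, then $Q=0$, and \eqref{eq:ren} gives $Y\le G_e*(-A-z-d)+|\xi|$. We claim that $-A-z-d(z)\le(1-cA/L)Y$. For $z\le-A$, this holds because $d(z)\ge cz^2/L\ge cAY/L$, by \eqref{eq:theta}. For $z>-A$, it holds because $z+d(z)\ge-A+d(-A)\ge-A$. Negative times add at most $L\bar G_e(s)$ to the convolution at service time $s$, and this is an omitted term. Thus $\|Y\|_4\le(1-cA/L)\|Y\|_4+CL^{-1/2}$, so $\|Y\|_4\le CL^{1/2}/A$.
\end{proof}

\begin{lemma}\label{lem:ui}
For all large $M$, $\limsup_r\av{(w-M-1)^+}\le C/M$.
\end{lemma}
\begin{proof}
Take a smooth $g$ with $(w-M-1)^+\le g(w)\le(w-M)^+$, $0\le g'\le1$ and $g''$ bounded. Apply Lemma~\ref{lem:bar} with $f(w)=\int_{-\infty}^wg\ge0$. It gives $\av{\theta_r(z)g(w)}\le D\av{\id{w>M}}+o(1)$. Define
\[
E=\{|K-k_\infty|>2\eps\},\qquad E'=\{z>k_\infty+4\eps\}\setminus E .
\]
If $Q>0$, then $z$ is bounded. If in addition neither $E$ nor $E'$ occurs, then $\theta_r(z)\ge\theta_0$. Hence
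\begin{equation}\label{eq:drift}
\theta_0\av{g(w)}\le D\av{\id{w>M}}+C\av{g(w)(1+z^2)\id{Q=0}}+C\av{g(w)1_E}+C\av{g(w)1_{E'}}+o(1).
\end{equation}
We bound the three error terms in turn.

\emph{Empty buffer.} Let $M\ge\kappa\|k\|_\infty+1$. On $\{Q=0,\,w>M\}$ we have $b=0$ and $z^*=K$, so $b^*-b\ge g(w)\vee1$. With $A$ and $Y$ as in Lemma~\ref{lem:low}, $z^2\le2A|z|+4Y^2$. On this event, therefore,
\[
g(w)(1+z^2)\le CA\big[(b-b^*)^2+(z-z^*)^2\big]+4\,|b-b^*|\,Y^2 .
\]
By Proposition~\ref{prop:ssc} and Lemma~\ref{lem:low}, the average is at most $CL^{2/5-1/2}+CL^{-1/4+1/5}$, which tends to $0$.

\emph{The event $E$.} Write $t_u=t-u\sqrt L$. By \eqref{eq:K}, on $E$ the set $\{u:p(t_u)<M_0\}$ has measure at least $c$ under $e^{-u}du$. Consequently
\[
g(w(t))1_E(t)\le\Gamma(t):=C\int_0^\infty\Big[|w(t)-w(t_u)|+g(w(t_u))\id{p(t_u)<M_0}\Big]e^{-u}\,du .
\]
If $p<M_0$, then $q\le C$, because either $q=0$ or $z$ is bounded. In that case $L^2b$ is at most the total size of the last $CL^2$ arrivals. With \eqref{eq:L2}, this gives $\|w\id{p<M_0}\|_2\le C$. Together with \eqref{eq:slow}, it follows that $\av\Gamma\le C/M+o(1)$. Moreover $\av{\theta_r(z)^2}\le CL^2$ by \eqref{eq:z2}, so \eqref{eq:w} gives $\|\Gamma\|_2\le C\sqrt L$.

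\emph{The event $E'$.} Suppose $E'$ occurs at $t$, and let $\alpha$ be the last admission time up to $t$. Then $K(\alpha)\ge z(t)>k_\infty+4\eps$. So $E$ occurs at every $t'\in[\alpha,\alpha+1]$, and $t>\alpha+1$. On $(t',t]$ there are no admissions and $z$ is bounded, so $U$ falls at rate at least $r/2$. Hence $t-t'\le\ell(t'):=2U(t')/r$, and
\[
g(w(t))1_{E'}(t)\le\int_0^t1_E(t')\,\id{t-t'\le\ell(t')}\Big[g(w(t'))+\frac{C(t-t')}L+|m(t)-m(t')|\Big]dt' .
\]
Integrate over $t$, condition on $\mathcal F_{t'}$, and use \eqref{eq:input}. We obtain
\[
\av{g(w)1_{E'}}\le\av{\ell\,\Gamma}+CL^{-1/2}\av{1+\ell^2}.
\]
By \eqref{eq:L2}, $\|\ell-2\kappa\|_2\le C/L$. The right side is thus at most $2\kappa\av\Gamma+CL^{-1/2}$.

Now \eqref{eq:drift} reads $\theta_0\av{g(w)}\le D\av{\id{w>M}}+C/M+o(1)$. Using this for one value of $M$ shows that $\av{w^+}\le C$. Markov's inequality then gives the claim.
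\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
By \eqref{eq:L2} and Lemma~\ref{lem:ui}, $w$ is uniformly integrable and $\av b\le C$. By \eqref{eq:bq} and Proposition~\ref{prop:ssc}, $q-b^*$ and $z-z^*$ tend to $0$ in mean square. Since $b^*+\kappa z^*=w$, so does $p-w$. As $k$ is Lipschitz, \eqref{eq:K} and \eqref{eq:slow} give $\av{|K-k(w)|}\to0$. Hence
\begin{equation}\label{eq:ident}
\av{|z-\hat k(w)|}+\av{|q-w+\kappa\hat k(w)|}\to0 .
\end{equation}
Let $\pi$ be a subsequential limit law of $w$, and let $g\in C_c^\infty(\R)$. On $\{g(w)\ne0\}$ the variable $z^*$ is bounded, so $z^2g(w)$ is uniformly integrable by Proposition~\ref{prop:ssc}. Thus \eqref{eq:bar} passes to the limit:
\begin{equation}\label{eq:limbar}
\int\big(Dg'-\theta(\hat k)g\big)\,d\pi=0 .
\end{equation}
This says that $D\pi'=-\theta(\hat k)\pi$ in the sense of distributions, so $\pi=\pi_k$. The theorem follows from \eqref{eq:ident} and uniform integrability.
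\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
For constant $k$, the substitution $w=\kappa y$ gives $J(k)=\E f_k(Y_k)$. Here $f_k(y)=y+(\kappa-1)(y-k)^+$, and $Y_k$ has density proportional to $\exp(-\frac\kappa D\int_0^y\theta(u\wedge k)\,du)$.

(i) With $y=(n-r)/L^2$, we have $\varpi(n-1)/\varpi(n)=1+L\theta_r(y\wedge k_r)/\lambda$. So $\varpi(n)/\varpi(r)\to\exp(-\int_0^y\theta(u\wedge k)\,du)$, locally uniformly in $y$. By \eqref{eq:theta} and $\theta(k)>0$, this ratio is at most $Ce^{-c|y|}$. By dominated convergence, \eqref{eq:GZ} equals $r+J(k)L^2+o(L^2)$. Now apply Theorem~\ref{thm:ss}.

(ii) Since $\theta_r(k_r)>0$, the sequence $(k_r)$ is bounded, and each limit point $k$ has $\theta(k)\ge0$. Comparison with the static limit $r$ shows that $\av{z+q}\le C$. Suppose $\theta(k)=0$. The proof of Proposition~\ref{prop:ssc} used the condition $\theta(k_\infty)>0$ only through Lemma~\ref{lem:stable}, so it still applies. By \eqref{eq:L2} and \eqref{eq:bq}, $w$ is tight. As above, a limit law satisfies \eqref{eq:limbar}. Its density is then a positive constant on a half-line, which is impossible. So $\theta(k)>0$, and Theorem~\ref{thm:ss} shows that $k$ minimizes $J$ among constants.

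It remains to find the sign. Since $\theta(y\wedge k)\le\theta(y\wedge0)$, the variable $Y_k$ dominates $Y_0$ in likelihood ratio, and their laws differ if $k\ne0$. The function $f_0$ is strictly increasing. If $k\ne0$ and $(\kappa-1)k\le0$, then $f_k\ge f_0$, so $J(k)>J(0)$. Finally, $\theta(y\wedge k)-\theta(y\wedge0)=O(k^2)$ uniformly in $y$. Hence $J'(0)=(1-\kappa)\PP(Y_0>0)$, and $0$ is not a minimizer unless $\kappa=1$.
\end{proof}

\section{Analysis of the control problem}\label{app:control}

\subsection{The optimality equation}
\begin{lemma}[Verification]\label{lem:ver}
Let $F>0$ be a $C^1$ solution of \eqref{eq:HJB} on $\R$, with $F(w)=O(w)$ as $w\to+\infty$. Let $\pi$ be a probability measure, and let $k_0\in L^2(\pi)$ satisfy $k_0(w)\le w/\kappa$ for $\pi$-almost every $w$. Suppose that
\begin{equation}\label{eq:sub}
\int\big(Dg'-\theta(k_0)g\big)\,d\pi\le0\qquad\text{for all nonnegative }g\in C_c^\infty(\R).
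\end{equation}
Then $\int\Delta(w,k_0(w))\,d\pi\ge v$.
\end{lemma}
\begin{proof}
The integral is well defined because $\Delta(w,k_0)\ge k_0$. By mollification, \eqref{eq:sub} holds for nonnegative $g\in C_c^1$. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$ and be monotone on each half-line, and put $\chi_j(w)=\chi(w/j)$. Multiply the inequality $v\le\Delta(w,k_0)-\theta(k_0)F+DF'$ by $\chi_j$, and use \eqref{eq:sub} with $g=\chi_jF$. This gives
\[
v\int\chi_j\,d\pi\le\int\chi_j\Delta\,d\pi-D\int\chi_j'F\,d\pi\le\int\chi_j\Delta\,d\pi+C\pi([j,\infty)).
\]
Let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:HJB}]
Put $c_0=(\kappa-1)^2/(4a)$. When the constraint in $\cH$ is inactive, $\cH(w,\phi)=w-\beta\phi-c_0/\phi$. This is the case for $\phi\ge1$ and large $w$.

\textbf{Step 1: solutions near $+\infty$.}
Let $F^0(w)=(w-v+D/\beta)/\beta$. For large $w_1$, the map
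\[
F\mapsto F^0-\frac{c_0}D\int_0^\infty\frac{e^{-\beta u/D}}{F(\cdot+u)}\,du
\]
is a contraction on the continuous functions on $[w_1,\infty)$ with $F^0-1\le F\le F^0$. This holds locally uniformly in $v$. The fixed point $F_v$ solves \eqref{eq:HJB} and is continuous in $v$. Continue it to the left. The function $\cH$ is locally Lipschitz and, locally in $w$, grows at most linearly as $\phi\to\infty$. So either $F_v$ is positive on all of $\R$, or it tends to $0$ at a finite point $w_0$. Let $\mathcal V$ be the set of $v$ for which the first case occurs.

\textbf{Step 2: $\mathcal V$ has a largest element.}
The function $\cH(\cdot,1)$ tends to $+\infty$ at both ends of $\R$. If $v<\min\cH(\cdot,1)$, then $F_v'<0$ wherever $F_v=1$. So $F_v$ cannot fall to $1$ as $w$ decreases, and $v\in\mathcal V$. Lemma~\ref{lem:ver}, applied to $(\pi_k,\hat k)$, shows that $v\le v^*$ for all $v\in\mathcal V$.

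To see that $\mathcal V$ is closed, take $v\notin\mathcal V$. We claim that $v-\cH$ is bounded below by a positive constant on a box $|w-w_0|\le\delta$, $0<\phi\le\delta$. If $\kappa<1$, this holds because $\cH\to-\infty$ as $\phi\downarrow0$, locally uniformly in $w$. If $\kappa\ge1$, then $\cH\to w/\kappa$ locally uniformly, so we need $w_0<\kappa v$. Otherwise the bound $\cH\ge w/\kappa-\beta\phi$ would give $DF_v'\le\beta F_v$ to the right of $w_0$. Together with $F_v(w_0+)=0$, this contradicts positivity. The claim follows. For $v'$ close to $v$, the solution $F_{v'}$ comes arbitrarily close to $(w_0,0)$, and its slope in the box is bounded below by a positive constant. So it also reaches $0$. Put $\bar v=\max\mathcal V$ and $F=F_{\bar v}$.

\textbf{Step 3: behavior near $-\infty$.}
Choose $w_2$ such that $\cH(\cdot,1)>\bar v+1$ on $(-\infty,w_2]$. Suppose $F(w)>1$ for some $w\le w_2$. Then $F_v(w)>1$ for some $v\in(\bar v,\bar v+1)$, and $F_v$ stays above $1$ to the left of $w$. This contradicts the maximality of $\bar v$. So $F\le1$ on $(-\infty,w_2]$.

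Next we show that the constraint $z\le w/\kappa$ is active for all sufficiently negative $w$. This is clear if $\kappa\ge1$. If $\kappa<1$, it is inactive only where $F(w)\le\phi_0(w):=\kappa(1-\kappa)/(2a|w|)$. At such points $DF'\ge\bar v-w$, which exceeds $D(\phi_0'+1)$ when $w$ is sufficiently negative. Moving left from such a point, $F$ would stay below $\phi_0$ and reach $0$, which is impossible.

\textbf{Step 4: the policy.}
By Step 3, $\widehat{k^*}(w)$ is the minimizer in $\cH(w,F(w))$ for every $w$, provided $w_-$ is sufficiently negative. On $[w_-,\infty)$, $F$ is bounded away from $0$ and $F'$ is bounded. Also $k^*(w)\to0$ as $w\to+\infty$. So $k^*\in\cK$. For any $k\in\cK$, integration by parts gives $\int(DF'-\theta(\hat k)F)\,d\pi_k=0$. Therefore
\[
J(k)-\bar v=\int\big[\Delta(w,\hat k)-\theta(\hat k)F-\cH(w,F)\big]\,d\pi_k .
\]
The integrand is nonnegative, and it vanishes exactly where $\hat k=\widehat{k^*}$. Thus $J(k^*)=\bar v=v^*$. If $\kappa\ne1$, then $k^*$ is nonzero and tends to $0$, so it differs from any given constant for all large $w$.
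\end{proof}

\subsection{The lower bound for arbitrary policies}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Theorem~\ref{thm:ss} and Proposition~\ref{prop:HJB} give the upper bound. For the lower bound, take for each $r$ a policy whose lower long-run mean is less than $V_r+1$.

\textbf{Step 1: horizons.}
There are arbitrarily large $T'$ with $\E\int_0^{T'}X\le(V_r+1)T'$. Let $\delta=1/(V_r+2)$. Some $T\in[(1-\delta)T',T']$ has $\E X(T)\le(V_r+1)/\delta$. For this horizon, $\av X\le V_r+2$. By the Cauchy--Schwarz inequality,
\[
\E W(T)\le\Big(\E X(T)\cdot\E\sum_{i\le\Lambda(T)}v_i^2\Big)^{1/2}=O(\sqrt T).
\]
These horizons are stable, and $\av{z+q}\le C$. It suffices to prove that $\liminf_r\av{z+q}\ge v^*$. We work along a subsequence that attains this lower limit.

\textbf{Step 2: compactness.}
Since $z\ge-L$, \eqref{eq:z2} gives $\av{(z^-)^2}\le C$. It follows that $\av{|z|}\le C$ and $\av b=\av q\le C$. In particular $z$ is tight, and the bounded variable $\psi$ tends to $1$ in probability. From $\psi(x)\le\min\{\psi(0),1/x\}$ we get
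\begin{equation}\label{eq:psi}
\psi|z|\le C(|z|\wedge L),\qquad(\psi-1)^+\le Cz^-/L .
\end{equation}
So \eqref{eq:z2} gives $\av{\psi|z|\id{|z|>M}}\le C/M$ for $M\le L$. By \eqref{eq:key}, $\|w\|_1\le C$, and $w$ is tight. Pass to a subsequence along which $(w,z)$ converges in law. Under the limit law, let $\pi$ be the distribution of $w$, and let $k_0(w)$ be the conditional mean of $z$ given $w$.

By Fatou's lemma, $k_0\in L^2(\pi)$. For nonnegative $g\in C_c^\infty$, Fatou's lemma and Jensen's inequality give
\[
\liminf_r\av{(\beta-\theta_r(z))g(w)}\ge a\int k_0^2\,g\,d\pi.
\]
Hence \eqref{eq:bar} implies \eqref{eq:sub}.

\textbf{Step 3: the filter averages out.}
Fix $g\in C_c^\infty$ and $s\ge0$. The real time that elapses over a service lag $s$ is $\int_0^s(1/\psi)_{[u]}\,du$. Its $\psi$-weighted average is at most $s$. So it exceeds $\sqrt L$ only on a set of $\psi$-weighted measure at most $s/\sqrt L$. By \eqref{eq:slow} with $\delta=\sqrt L$, we get $\|g(w)-g(w_{[s]})\|_1\to0$.

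Let $z^M$ be $z$ clipped to $[-M,M]$. The bounded process $g(w)z^M$ and its shift have the same $\psi$-weighted average, up to an omitted term. Therefore
\[
\big|\av{\psi\,g(w)(z_{[s]}-z)}\big|\le C/M+M\,\|g(w)-g(w_{[s]})\|_1 .
\]
Letting $r\to\infty$ and then $M\to\infty$, we see that the left side tends to $0$. It is also at most $C(1+s)$. Integrating against $R$ gives $\av{\psi g(w)(R*z-\kappa z)}\to0$. By \eqref{eq:key} and the uniform integrability of $\psi z$,
\begin{equation}\label{eq:blim}
\av{\psi\,g(w)\,b}\to\int g(w)\,\big(w-\kappa k_0(w)\big)\,d\pi .
\end{equation}
As $b\ge0$, it follows that $k_0(w)\le w/\kappa$ for $\pi$-almost every $w$.

\textbf{Step 4: the cost.}
Let $g\in C_c^\infty$ with $0\le g\le1$. Where $g(w)\ne0$, we have $b\le W/L^2\le CL+\eta/L^2$. So \eqref{eq:psi} gives
\[
\av{(\psi-1)^+g(w)\,b}\le\frac{CM\av b}{L}+C\av{z^-\id{z^->M}}+\frac{C\av\eta}{L^2}\le\frac CM+o(1).
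\]
Let $M\to\infty$, and then let $g\uparrow1$ in \eqref{eq:blim}. We obtain $\liminf\av q=\liminf\av b\ge\int(w-\kappa k_0)\,d\pi$. Since $z^-$ is uniformly integrable, $\liminf\av z\ge\int k_0\,d\pi$. Adding these bounds and applying Lemma~\ref{lem:ver} with the solution from Proposition~\ref{prop:HJB} gives
\[
\liminf_r\av{z+q}\ge\int\Delta(w,k_0(w))\,d\pi\ge v^*.\qedhere
\]
\end{proof}

\section{Analysis of the thrashing time}\label{app:thrash}

We first construct the solution of \eqref{eq:ric}. The process $y=z_\infty-\sigma\cB/\kappa$ must solve
\begin{equation}\label{eq:ode}
\kappa y'=a(y+\sigma\cB/\kappa)^2-\beta(t),\qquad y(0+)=-\infty .
\end{equation}
Near $0$, the reciprocal $\chi=1/y$ solves $\kappa\chi'=-a(1+\chi\sigma\cB/\kappa)^2+\beta\chi^2$ with $\chi(0)=0$. So \eqref{eq:ode} has a unique maximal solution, defined on $(0,\cT)$. Since $\kappa y'\ge-\beta$, it tends to $+\infty$ at $\cT$ if $\cT<\infty$.

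Redefine $\psi$ to be constant on $[2,\infty)$, and extend it by the constant $\psi(0)$ to negative arguments. This does not change $\cT_r$, and now $c\le\psi\le C$. We regard processes as functions of the service time $s$, and write $t(s)=S^{-1}(s)\le Cs$. Equation \eqref{eq:ren} holds with $q=0$, with $N=\Lambda-\int\lambda_r$, and with $\lambda_r(t(s))$ in place of $\lambda$. Let $d_s(z)$ denote the first expression in \eqref{eq:d}, which is now defined for all real $z$. The function $z+d_s(z)$ is nondecreasing. For fixed $H$, uniformly in $s\le HL$,
\begin{equation}\label{eq:dbound}
\begin{aligned}
cz^2-C\le L\,d_s(z)&\le Cz^2+C&&\text{for }-3L\le z\le L,\\
L\,d_s(z)&=az^2-\beta(t(s)/L)+o(1)&&\text{for bounded }z.
\end{aligned}
\end{equation}

Write $\sum_{n\ge0}G_e^{*n}=\mathrm{Leb}/\kappa+R_e$. The measure $\sum_{n\ge1}G_e^{*n}$ has the density
\[
u_e=1/\kappa+\rho,\qquad\rho=R_e*\bar G-\bar G_e/\kappa .
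\]
By \eqref{eq:stone}, $\rho$ is bounded and integrable, and $\rho(s)=o(1/s)$. Since $\bar G\ge1/2$ near $0$, the density $u_e$ is bounded away from $0$ on compact sets. Hence $c\le u_e\le C$.

Put $\zeta=\sum_{n\ge0}G_e^{*n}*\xi$ and $y=z-\zeta$. For $s\ge0$, equation \eqref{eq:ren} becomes
\begin{equation}\label{eq:mono}
y(s)=(\mathcal Ay)(s):=-L\bar G_e(s)+\int_0^s\bar G(s-u)\big[y(u)+d_u(y(u)+\zeta(u))\big]\,du .
\end{equation}
The operator $\mathcal A$ preserves order, and $y$ is continuous with $y(0)=-L$. Solving the renewal equation for $y+L$ gives a second form:
\begin{equation}\label{eq:volt}
y(s)=-L+\int_0^su_e(s-u)\,d_u(z(u))\,du .
\end{equation}

Let $m_r(t)=L^{-2}\big(\sum_{i\le\Lambda(Lt)}v_i-\int_0^{Lt}\lambda_r\big)$, where $\Lambda$ is evaluated in real time. By the functional central limit theorem, $m_r\Rightarrow\sigma\cB$.

\begin{lemma}\label{lem:noise}
For each $H$, $\sup_{s\le HL}|\kappa\zeta(s)-m_r(t(s)/L)|\to0$ in probability.
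\end{lemma}
\begin{proof}
We have $\kappa\zeta(s)=\int_0^s\xi+\kappa(R_e*\xi)(s)$. So it is enough to show that $\xi$ and $\int_0^s\xi-m_r(t(s)/L)$ both tend to $0$ uniformly on $[0,HL]$.

Integrate $L^2\xi=Z-G_e*I'$, and use $\int_0^sZ=\sum_{\tau_i\le s}v_i-U(s)$. This gives
\begin{equation}\label{eq:intxi}
L^2\Big(m_r(t(s)/L)-\int_0^s\xi\Big)=U-(I-G_e*I)=\Xi_1+N-G_e*N,
\end{equation}
where $\Xi_1(s)=\sum_{\tau_i\le s}[(v_i-s+\tau_i)^+-\bar G_e(s-\tau_i)]$. Like $\Xi(s)$, this is a sum of $(\mathcal G_i)$-martingale differences.

Let $\omega$ be the largest oscillation of $N$ over a real-time interval of length $1$ up to time $CHL$. By \eqref{eq:input}, $\E\omega^4\le CLr^2=CL^7$. So the $\mathcal G_0$-measurable event $\{\omega\le L^{1.9}\}$ has probability tending to $1$. We condition on $\mathcal G_0$ and work on this event. There $|N-G*N|+|N-G_e*N|\le C\omega=o(L^2)$, and each unit interval of service time contains at most $Cr$ admissions.

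It follows that the conditional $j$th absolute moments of the summands add up to at most $Cr$. This holds for $j=2,8$ in the case of $\Xi$. Because $\E v_1^4<\infty$, it holds for $j=2,3$ in the case of $\Xi_1$. By the Burkholder--Rosenthal inequality, for each fixed $\eps>0$,
\[
\PP(|\Xi(s)|>\eps L^2\mid\mathcal G_0)\le CL^{-4},\qquad\PP(|\Xi_1(s)|>\eps L^2\mid\mathcal G_0)\le CL^{-3/2}.
\]

A union bound shows that $\Xi=o(L^2)$ uniformly on a grid of mesh $L^{-2}$, which has $O(L^3)$ points. Over one cell, $B$ and $G*B$ vary by at most $CL+\omega=o(L^2)$, and $Z-B$ is nonincreasing. So the bound extends between grid points, and $\xi\to0$ uniformly. A second union bound shows that \eqref{eq:intxi} is $o(L^2)$ uniformly over integers $s\le HL$. This extends to all $s$, because $\xi\to0$ uniformly and $m_r$ has a continuous limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thrash}]
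Pass to subsequences and use Skorokhod's representation. We may then assume that, almost surely, $m_r\to\sigma\cB$ locally uniformly and the convergence in Lemma~\ref{lem:noise} holds for every $H$. Fix such a sample path. We show that $\cT_r/L\to\cT$. Note that $\zeta$ is bounded on each interval $[0,HL]$, uniformly in $r$.

\textbf{Step 1: entering the window.}
By \eqref{eq:dbound} there is $M_1$ such that $cx^2\le L\,d_u(x+\zeta(u))\le Cx^2$ for $u\le L$ and $-2L\le x\le-M_1$. Consider the barriers
\[
y_-(s)=-\frac{2LA}{A+s},\qquad y_+(s)=-\frac{\eps L}{1+s},
\]
with constants $A\ge1$ and $0<\eps\le1/2$ chosen below. Given these, we can choose $t_0\in(0,1)$ so small that both barriers are at most $-M_1$ on $[0,t_0L]$ for large $r$. Let $s$ lie in this interval.

Write $e=A/(A+s)$. For $0\le u\le s$ we have $0\le y_-(s)-y_-(s-u)\le2Le^2u(1+u)/A$. Since $G_e$ has a finite second moment,
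\[
(\mathcal Ay_-)(s)-y_-(s)\ge L\big[(2e-1)\bar G_e(s)+ce^2G_e(s)-Ce^2/A\big].
\]
If $s\le A/2$, then $2e-1\ge1/3$. If $s>A/2$ and $A$ is large, then $G_e(s)\ge1/2$ and $\bar G_e(s)\le Ce^2/A^2$. In both cases the right side is positive for large $A$.

For the upper barrier, use $y_+(s)-y_+(s-u)\ge\eps Lu/(1+s)^2$, $L+y_+(s)\ge\eps L/(1+s)^2$ and $1+s\le(1+u)(1+s-u)$. They give
\[
y_+(s)-(\mathcal Ay_+)(s)\ge\frac{\eps L}{(1+s)^2}\int\big[(u\wedge1)-C\eps(1+u)^2\big]\,G_e(du),
\]
which is positive for small $\eps$. We have $y_-(0)<y(0)<y_+(0)$, and $\mathcal A$ preserves order. A first contact of $y$ with either barrier would contradict \eqref{eq:mono}. Hence
\begin{equation}\label{eq:barrier}
y_-<y<y_+\qquad\text{on }[0,t_0L].
\end{equation}

\textbf{Step 2: inside the window.}
Fix $H<\cT$, and decrease $t_0$ so that $t_0<H$. Take $M>1+\sup_{[t_0,H]}|z_\infty|$. Let $s_r$ be the first $s\ge t_0L$ with $|z(s)|\ge M$, or $HL$ if that is earlier. By \eqref{eq:barrier} and \eqref{eq:dbound}, for $u<s_r$,
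\[
|z(u)|\le\frac{CL}{1+u},\qquad|d_u(z(u))|\le\frac{CL}{(1+u)^2}.
\]
Since $|1/\psi-1|\le C|z|/L$, the first bound gives $|t(s)-s|\le C\log L$ on $[0,s_r]$.

Fix $\delta>0$, and let $\delta L\le s\le s_r$. Split the integral $\int_0^s\rho(s-u)\,d_u(z(u))\,du$ at $s/2$. The first part is at most $CL\sup_{x\ge s/2}|\rho(x)|=o(1)$. The second is $O(1/L)$, because $\rho$ is integrable. So \eqref{eq:volt} and \eqref{eq:dbound} give, uniformly for $\delta\le t'\le t''\le s_r/L$,
\[
\kappa\big(y(Lt'')-y(Lt')\big)=\int_{t'}^{t''}\Big[a\big(y(Lu)+\sigma\cB(u)/\kappa\big)^2-\beta(u)\Big]du+o(1).
\]
Take any subsequence along which $s_r/L$ tends to some $H'$. By the Arzel\`a--Ascoli argument, along a further subsequence $y(Lt\wedge s_r)$ converges locally uniformly in $t>0$. The limit solves the differential equation in \eqref{eq:ode} on $(0,H']$. By \eqref{eq:barrier}, it tends to $-\infty$ at $0$. It therefore equals $z_\infty-\sigma\cB/\kappa$ on $(0,H']$. In particular $z(s_r)\to z_\infty(H')$, which is less than $M$ in absolute value. So $s_r=HL$ for all large $r$, and $z(HL)\to z_\infty(H)$. As $z<L$ on $[0,HL]$ and $H<\cT$ was arbitrary, $\liminf\cT_r/L\ge\cT$.

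\textbf{Step 3: leaving the window.}
Suppose $\cT<\infty$, and fix $H<\cT$. Let $HL\le s\le(H+1)L$, with $s$ before the first time that $z\ge L$. As in Step 2, $\int_0^{HL}\rho(s-u)\,d_u(z(u))\,du=o(1)$, uniformly in $s$. So \eqref{eq:volt}, \eqref{eq:dbound} and $c\le u_e\le C$ give, for large $r$,
\[
z(s)\ge M_H+\frac cL\int_{HL}^sz(u)^2\,du,\qquad M_H=z_\infty(H)-C .
\]
Here $c$ and $C$ may depend on the sample path but not on $H$. Thus $M_H\to\infty$ as $H\uparrow\cT$. Take $H$ with $cM_H>1$. The right side, call it $\phi(s)$, satisfies $\phi'\ge c\phi^2/L$ almost everywhere. It would become infinite within service time $L/(cM_H)$, so $z$ reaches $L$ by then. Hence $\limsup\cT_r/L\le H+C/M_H$. Let $H\uparrow\cT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TW}]
For $t_*>0$, put $P(x)=-(at_*/\kappa)\,z_\infty(t_*x)$. Then $P(0+)=+\infty$ and, for a standard Brownian motion $\cB_1$,
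\[
dP=\Big(\frac{at_*^2}{\kappa^2}\beta(t_*x)-P^2\Big)dx+\frac{a\sigma t_*^{3/2}}{\kappa^2}\,d\cB_1 .
\]

(i) Take $t_*^3=\kappa^2/(a\gamma)$. The equation becomes $dP=(x_0+x-P^2)\,dx+(2/\sqrt{\mathsf b})\,d\cB_1$, with $x_0=\beta_0a^{1/3}(\kappa\gamma)^{-2/3}$ and $\mathsf b=4\gamma\kappa^2/(a\sigma^2)$. By \cite[Theorem 1.2]{RRV}, this diffusion, started from $+\infty$, never reaches $-\infty$ with probability $\PP(\mathrm{TW}_{\mathsf b}\le x_0)$.

(ii) Take $t_*^3=\kappa^4/(a^2D)$. Then $-P$ has generator $f''(x)+(x^2-\hat\beta)f'(x)$. Its mean passage time from $-\infty$ to $+\infty$ is
\[
\iint_{x'<x}\exp\Big(\hat\beta(x-x')-\frac{x^3-x'^3}3\Big)\,dx'\,dx .
\]
Put $u=x-x'$ and evaluate the Gaussian integral in $(x+x')/2$. The result is $\sqrt\pi\int_0^\infty u^{-1/2}e^{\hat\beta u-u^3/12}\,du$, as in \cite{FL}. Multiplying by $t_*$ gives $\E\cT$.
\end{proof}

\end{document}
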